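# Compression in heterogeneous settings with limited memory for distributed or federated learning: tight minimax guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data heterogeneity must cost in compressed stochastic optimization, as a function of the available memory. Each of $N$ workers uploads $b$ bits per round, and $S$ bits are kept between rounds. Let $\sigma_*^2$ be the gradient noise and $B^2$ the heterogeneity, both measured at the optimum. On $\mu$-strongly convex problems in dimension $d$, once the number $K$ of rounds is polynomially large and the model fits in memory, the optimal mean squared error is of order

$$\frac{\sigma_*^2}{\mu^2NK}\left[1+\frac db\,\log\left(2+\min\left\{\frac{B^2}{\sigma_*^2},\frac{Nb}{S}\right\}\right)\right].$$

We also find the exact leading constant when the logarithm is large. The lower bound holds for all algorithms, biased or not, with an unlimited downlink. The matching algorithm shows that the term proportional to $B^2$, which is tight for memoryless Artemis, can be reduced to a logarithm. Removing that logarithm takes of order $b$ bits of memory per worker.

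## 1 Introduction

When $N$ workers train a model through a central server, their gradients are often compressed before being uploaded. The task is to solve

$$\min_{w\in\mathbb R^d}F(w),\qquad F(w)=\frac1N\sum_{i=1}^NF_i(w),\tag{1}$$

where worker $i$ draws one stochastic gradient of $F_i$ per round. Two quantities at the minimizer $w_*$ govern the attainable accuracy: the noise variance $\sigma_*^2$ and the heterogeneity $B^2=\frac1N\sum_i|\nabla F_i(w_*)|^2$. Without compression only the first matters, because the local gradients cancel at $w_*$. Their compression errors do not cancel.

Philippenko and Dieuleveut [2020] quantify this effect in their Artemis framework. With uplink operators of relative variance $\omega$, the iterates saturate at a level proportional to $(1+\omega)\sigma_*^2+\omega B^2$. Giving each worker a memory vector $h^i\in\mathbb R^d$, as in Diana [Mishchenko et al., 2019], lowers this to order $(1+\omega)\sigma_*^2$. They give matching lower bounds for both iterations and identify memory as the remedy for heterogeneity.

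These lower bounds concern two specific algorithms. They do not say whether every method without memory must pay $\omega B^2$, or whether it must pay anything. Nor do they say what can be done with fewer than $N$ memory vectors. We answer these questions for algorithms that upload $b$ bits per worker per round and store $S$ bits. The answer depends on heterogeneity and memory only through

$$\Gamma=1+\min\left\{\frac{B^2}{\sigma_*^2},\ \frac{Nb}{S}\right\}.\tag{2}$$

Our contributions are as follows.

1. We prove **a lower bound for all algorithms** (Theorem 2). Heterogeneity multiplies the usual compression penalty $d/b$ by $\log\Gamma$. To our knowledge, no earlier algorithm-independent bound shows an effect of heterogeneity on the $1/K$ term under compression with full participation.
2. We give **a matching algorithm**, ModSGD (Theorem 1). Even with memory of the size of the model, its leading term stays bounded as $B\to\infty$.
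3. We obtain **the exact constant** (Corollary 3). Each transmitted coordinate costs $(\frac12+o(1))\log_2\Gamma$ bits.
4. We show that, below $b$ bits per worker, **the location of the memory does not matter** (Corollary 4).

**Table 1.** Order of the factor multiplying $\sigma_*^2/(\mu^2NK)$, for $b\le d$. The first two rows take steps of order $1/(\mu t)$ and $\omega\asymp d/b$, the best order for unbiased $b$-bit operators [see Safaryan et al., 2022].

| | Persistent state | Factor | Scope |
|---|---|---|---|
| QSGD, Artemis without memory | model | $\omega(1+B^2/\sigma_*^2)$ | one algorithm |
| Diana, Artemis with memory | model and $N$ vectors | $\omega$ | one algorithm |
| Barnes et al. [2020] | unlimited, on the server | $\omega$ | all algorithms |
| **This paper** | $S$ bits | $\omega\log(2\Gamma)$ | all algorithms |

Section 2 gives the model, the assumptions and related work. Section 3 states the results, Section 4 extends them, and Section 5 concludes. The algorithm and all proofs are in the appendices.

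## 2 Problem statement

We write $|\cdot|$ for the Euclidean norm. At round $t\in\{1,\dots,K\}$, worker $i$ receives a fresh stochastic gradient function $g_t^i$, which it may evaluate at any number of points.

**Definition 1.** A *$(b,S)$-algorithm* has a state $W_t\in\{0,1\}^S$, with $W_0$ fixed. Round $t$ has two steps.

1. Each worker $i$ computes a message $M_t^i\in\{0,1\}^b$ from $W_{t-1}$ and $g_t^i$.
2. The server computes $W_t$ from $W_{t-1}$ and $M_t^1,\dots,M_t^N$.

The output $\widehat w$ is a function of $W_K$. All these maps are arbitrary measurable functions. They may depend on $t$, on $i$, on the parameters of the problem class, and on a shared random seed independent of the data.

The state holds everything that survives a round, including the model. The workers read it at no cost, so the downlink is unlimited. Messages may be biased, correlated across workers and decoded jointly.

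### 2.1 Assumptions

Fix $L\ge\mu>0$, $\sigma_*>0$, $B\ge0$ and $D\ge\max\{B,\sigma_*\}/\mu$.

**Assumption 1 (Strong convexity).** $F$ is $\mu$-strongly convex and $|w_*|\le D$.

**Assumption 2 (Stochastic gradients).** The $g_t^i$ are independent, identically distributed over $t$, and unbiased for $\nabla F_i$. For all $w$, $\mathbb E|g_t^i(w)-g_t^i(w_*)|^4\le L^4|w-w_*|^4$.

**Assumption 3 (Noise at the optimum).** The norm of $g_t^i(w_*)-\nabla F_i(w_*)$ has second moment at most $\sigma_*^2$ and fourth moment at most $3\sigma_*^4$.

**Assumption 4 (Heterogeneity).** $\frac1N\sum_i|\nabla F_i(w_*)|^2\le B^2$.

As in the analysis of Artemis, the noise is bounded only at $w_*$. Mini-batching is absorbed in $\sigma_*$. The fourth moments are additional and serve only in the upper bound, where any constant could replace $3$. The instances used for the lower bound also satisfy the cocoercivity assumption of Artemis.

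The minimax risk is

$$\mathcal R=\inf_{(b,S)\text{-algorithms}}\ \sup_{\text{Assumptions 1–4}}\ \mathbb E|\widehat w-w_*|^2 .$$

### 2.2 Related work on compression and memory

QSGD [Alistarh et al., 2017] compresses each gradient separately. Diana and Artemis compress its difference from a memory vector, and Philippenko and Dieuleveut [2024] refine that analysis for least squares. Error feedback [Stich et al., 2018] removes even the factor $\omega$, using a buffer of $d$ numbers on each worker. For partial participation, Jhunjhunwala et al. [2022] share one memory within each cluster of similar workers. Our groups need not consist of similar workers.

The factor $d/b$ appears in the lower bounds of Mayekar and Tyagi [2020], Barnes et al. [2020] and Kim [2026]. These use identically distributed data, so they cannot detect $B$. The bounds of Huang et al. [2022] do not restrict memory.

Logarithmic memory costs are known for summing a single stream [Braverman et al., 2020]. Wu et al. [2026] prove a Fisher information version through a telescoping harmonic sum, a device that also appears in our Lemma 2. Woodruff and Yang [2019] show a cost of order $\log N$ bits per player for an exact test on a sum. In these works the logarithm comes from the number of summands. Here it comes from unknown offsets that persist across rounds and that the algorithm can partly learn.

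Modular coding of sums goes back to Körner and Marton [1979] and, for Gaussian sources, to Krithivasan and Pradhan [2009]. Related codes are used in learning by Bonawitz et al. [2019], Lu and De Sa [2020] and Mayekar et al. [2021]. ModSGD combines this idea with shared random projections and multilevel Monte Carlo [Giles, 2008].

## 3 Theoretical results

Throughout, $C$ denotes a sufficiently large absolute constant, and $P=2+d+N+L/\mu+\mu D/\sigma_*$.

In ModSGD, all workers project their gradients on the same few directions and round the results to integers. The workers are split into about $S/b$ groups. The sum over a group of size $n$ may be very large, but it fluctuates by only about $\sqrt n$ between rounds. The server can therefore decode the fluctuation from about $\frac12\log_2 n$ low-order bits of each integer, provided it stores the low-order bits of one earlier sum per group. When $B$ is small, the integers are clipped instead. Appendix A gives the details.

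**Theorem 1 (Convergence of ModSGD).** *Let $\varepsilon\in(0,\frac12]$. Suppose that $K\ge(P/\varepsilon)^C$, $S\ge Cd\log_2K$ and $b\ge(C/\varepsilon)\log_2K$. Then ModSGD is a $(b,S)$-algorithm, and under Assumptions 1–4,*

$$\mathbb E|\widehat w-w_*|^2\le(1+\varepsilon)\frac{\sigma_*^2}{\mu^2NK}\max\left\{1,\ \frac d{2b}\Big(\log_2\Gamma+C\log_2\frac1\varepsilon\Big)\right\}.$$

This is proved in Appendix C.1. Three comments follow.

1. **Conditions on the budgets.** They ask that the state hold a few vectors, and a message a few scalars, at precision $1/\mathrm{poly}(K)$.
2. **Memory of the size of the model.** For $S\asymp d\log K$, the factor $1+B^2/\sigma_*^2$ in Table 1 is replaced by its logarithm, capped at order $\log(2+Nb/S)$.
3. **Less memory than Artemis.** An additional $Nb$ bits give the factor of Artemis with memory, which stores $Nd$ real numbers.

### 3.1 Lower bound

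Our main result is that no algorithm does better.

**Theorem 2 (Lower bound for all algorithms).** *Let $\varepsilon\in(0,\frac12]$, $b,S\ge1$ and $K\ge C\varepsilon^{-3}\big(1+\frac db\log_2(2\Gamma)\big)$. Then*

$$\mathcal R\ge(1-\varepsilon)\frac{\sigma_*^2}{\mu^2NK}\max\left\{1,\ \frac d{2b},\ \frac d{2b}\Big(\log_2\Gamma-C\log_2\frac1\varepsilon\Big)\right\}.$$

*The bound already holds for $F_i(w)=\frac\mu2|w-\theta^i|^2$ with additive Gaussian noise.*

**Corollary 3 (Minimax risk).** *If $K\ge P^C$, $S\ge Cd\log_2K$ and $b\ge C\log_2K$, then up to absolute constants*

$$\mathcal R\asymp\frac{\sigma_*^2}{\mu^2NK}\Big(1+\frac db\log_2(2\Gamma)\Big).$$

*If moreover $\Gamma\to\infty$ and $b/\log K\to\infty$, then*

$$\mathcal R=(1+o(1))\,\frac{\sigma_*^2}{\mu^2NK}\max\Big\{1,\frac{d\log_2\Gamma}{2b}\Big\}.$$

*Proof.* Take $\varepsilon=\frac12$ in Theorems 1 and 2 for the first claim. For the second, $\Gamma\le P^2$ forces $P\to\infty$. Let $\varepsilon\to0$ slowly enough that $\varepsilon\ge1/P$, $\varepsilon b\ge C\log_2K$ and $\log(1/\varepsilon)=o(\log\Gamma)$. ∎

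**Interpretation.** Suppose that $b\le d$ and that $B/\sigma_*$ is unbounded. The homogeneous rate is attainable up to a constant if and only if $S=\Omega(Nb)$. Below that level, each halving of the memory costs half a bit per transmitted coordinate, to first order. Memory is therefore necessary, as the analysis of Artemis suggests, but the gain it brings is logarithmic.

**Idea of the proof.** An observer who knew the local optima $\theta^i$ could extract much more from the messages than the theorem allows. The proof must use the fact that the state is too small to hold the $\theta^i$.

We reveal the workers' samples one at a time. A martingale identity shows that a round is informative only if some function of a typical worker's message follows that worker's sample at the scale of the noise. Because the state is small, the sample can be moved along a reversible random walk that stays nearly free for about $\Gamma$ steps. The message must then follow the sample at every scale this walk visits, and each scale costs new bits. Lemmas 2 and 3 make this precise, and Appendix C.2 completes the proof.

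## 4 Memory on the workers

In Artemis the workers hold memories too. Extend Definition 1 by letting worker $i$ keep $S_i$ private bits, updated arbitrarily in each round. Let $S$ now count these bits together with the shared state.

**Corollary 4 (Arbitrary location of the memory).** *In this model, Theorem 2 holds with $b+S/N$ in place of $b$. If $S\le Nb$, both conclusions of Corollary 3 remain true when the memory may be divided freely between the server and the workers.*

*Proof.* Move the private bits into the shared state, and let each worker append their new value to its message. The average message length is at most $b+S/N$. The proof of Theorem 2 uses message lengths only through Lemma 3, which involves only their average. Finally, $b+S/N\le2b$, and $\Gamma\to\infty$ implies $S/N=o(b)$. ∎

**Remark (Downlink).** In ModSGD the workers read only the model. It takes $O(d\log K)$ bits and changes less than once every $d$ rounds. If the workers keep identical copies of it, as in Artemis, an average of $O(\log K)$ downlink bits per round suffices.

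## 5 Conclusion

Under a $b$-bit uplink with $b\le d$, heterogeneity costs a factor of order $\log(2+\min\{B^2/\sigma_*^2,Nb/S\})$. This gives the exact extent to which the dependence of Artemis on heterogeneity can be improved at a given memory size. The results concern full participation and the regime where the $1/K$ term dominates. We did not optimize the number of rounds needed to reach that regime. Partial participation and the noiseless case $\sigma_*=0$ are not covered.

---

# Supplementary material

Appendix A defines ModSGD, Appendix B contains the lemmas, and Appendix C proves the theorems. Rescaling $w$ by $\mu/\sigma_*$ and the gradients by $1/\sigma_*$, **we assume from now on that $\mu=\sigma_*=1$.** We write $\mathrm{poly}$ for any quantity bounded by a fixed power of $P/\varepsilon$. The proofs give factors $1\pm C\varepsilon$, and the stated theorems follow after dividing $\varepsilon$ by a constant.

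## A Additional details about ModSGD

Set

$$q=\lceil1/\varepsilon\rceil,\qquad \ell=\lceil4\log_2K\rceil,\qquad J_l=2+\lceil\log_2(q^3\sqrt\Gamma)\rceil+2l\quad(0\le l\le\ell),$$

$$k=\min\Big\{d,\Big\lfloor\frac{b-2\ell}{J_0+2}\Big\rfloor\Big\}.$$

Here $k$ is the number of directions handled at once. Under the conditions of Theorem 1, $J_\ell=O(\log K)$. Hence $k\ge1$ and

$$k\ge\min\{d,\ (1-\varepsilon)b/(J_0+2)\}.\tag{3}$$

### A.1 Quantization scheme

Fix a model $w$ and a unit vector $u$. In each round, worker $i$ rounds $q\sqrt d\,\langle u,g_t^i(w)\rangle$ to a neighboring integer $y^i$, without bias and with fresh randomness. Let $Y=\sum_iy^i$. At level $l$, each worker sends a word of $J_l$ bits, and the server forms an approximation $Y_l$ of $Y$.

**Clipped words, used if $B^2\le Nb/S$.** The word is $y^i$ clipped to $[-2^{J_l-2},2^{J_l-2}]$, and $Y_l$ is the sum of the words.

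**Modular words, used otherwise.** Split the workers evenly into $G=\min\{N,1+\lfloor S/(2b)\rfloor\}$ groups. Each group has size at most $1+2Nb/S\le2\Gamma$. The word is $y^i$ modulo $2^{J_l}$.

Let $y^i_{\rm ref}$ and $Y_{\rm ref}$ be the values in an earlier *reference round* with the same $w$ and $u$. Write $[z]_J$ for the residue of $z$ modulo $2^J$ in $[-2^{J-1},2^{J-1})$. Set

$$Y_l=Y_{\rm ref}+\sum_{\text{groups }A}[z^A]_{J_l},\qquad z^A=\sum_{i\in A}(y^i-y^i_{\rm ref}).$$

To compute the sum over groups, the server needs only the residues of $\sum_{i\in A}y^i_{\rm ref}$ modulo $2^{J_l}$.

In both schemes, a word determines the words of all lower levels.

### A.2 Pseudo-code

Start from $w_1=0$. For each epoch $n=1,\dots,T$, where $T=\lfloor K/((q+1)^2d)\rfloor$, do the following.

1. Draw a uniformly random orthonormal basis $u_1,\dots,u_d$ from the seed, and extend the indices periodically. Divide the epoch into $(q+1)d$ slots. Each slot has one opening round and $q$ sampling rounds.
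2. For $p=1,\dots,qd$, *job* $p$ handles the direction $u_p$ at the model $w_n$ during slots $p,\dots,p+k-1$. Its reference round is the opening round of slot $p$, in which level-$\ell$ words are sent.
3. Let $I_l$ be the set of sampling rounds in the first $\lceil k2^{-l}\rceil$ slots of the job. In round $t\in I_0$, the workers send the word of the highest level $l$ such that $t\in I_l$. The result of the job is
$$\widehat Y=\frac1{|I_0|}\sum_{t\in I_0}Y_0(t)+\sum_{l=1}^{\ell}\frac1{|I_l|}\sum_{t\in I_l}\big(Y_l(t)-Y_{l-1}(t)\big).\tag{4}$$
4. With $\widehat Y_p$ the result of job $p$, set $\widehat g_n=(Nq^2\sqrt d)^{-1}\sum_p\widehat Y_pu_p$. Let $w_{n+1}$ be the projection of $w_n-\widehat g_n/(n+1)$ on the ball $\{|w|\le D\}$.

The output is $w_{T+1}$.

With modular words, $Y_{\rm ref}$ enters (4) once, additively, and the server substitutes $[Y_{\rm ref}]_{J_\ell}$ for it. The server keeps one running sum per basis direction. It rounds these sums and the model toward zero, to multiples of $K^{-8}$.

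### A.3 Communication and memory

In any round, the active jobs have distinct ages in $\{0,\dots,k-1\}$. A message therefore has length at most

$$kJ_0+2\sum_{l=1}^\ell\lceil k2^{-l}\rceil\le k(J_0+2)+2\ell.$$

This is at most $b$, and it is also $O(d\log K)$.

The level of a job never increases with time, so the server can discard the high-order bits of its references as it goes. The references of one group thus take no more room than one message. All groups together take at most $S/2+O(d\log K)$ bits. The model and the running sums are bounded by $K^{O(1)}$ and take $O(d\log K)$ bits. The total is at most $S$.

## B Technical results

Entropy $H$ and mutual information $I$ are measured in nats. For random vectors, we write $\|U\|_p=(\mathbb E|U|^p)^{1/p}$ and $(U,V)=\mathbb E\langle U,V\rangle$.

### B.1 A useful inequality

The following is standard; see, for example, Barnes and Özgür [2021].

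**Lemma 1.** *If $\xi$ is a standard Gaussian vector and $\varphi\in L^2$ is a function of a random variable $Z$, then $(\xi,\varphi)^2\le2I(\xi;Z)\|\varphi\|_2^2$. In particular, $\|\mathbb E[\xi\mid Z]\|_2^2\le2I(\xi;Z)$.*

*Proof.* Under the product of the marginal laws, $\exp(a\langle\xi,\varphi\rangle-a^2|\varphi|^2/2)$ has mean one. The Donsker–Varadhan formula gives $I(\xi;Z)\ge a(\xi,\varphi)-a^2\|\varphi\|_2^2/2$. Optimize over $a\in\mathbb R$. ∎

### B.2 Lemmas for the lower bound

For $\rho\in(0,1)$ and an integer $m\ge1$, let

$$\Lambda_m=\sum_{l=0}^{m-1}\frac{\rho^{2l}}{l+1}.$$

In the next lemma, $X$ stands for one worker's sample, $X'$ for its local optimum, and $Z$ for side information.

**Lemma 2 (One worker).** *Let $X=\rho X'+s\xi$, where $X',\xi$ are independent standard Gaussian vectors in $\mathbb R^d$ and $s=\sqrt{1-\rho^2}$. Let $Z$ satisfy*

$$I(X;Z\mid X')\le\delta,\qquad I(X';Z\mid X)\le\delta.$$

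*Let $Q\in L^2$ be an $\mathbb R^d$-valued function of $(Z,X)$ that takes at most $e^h$ values for each value of $Z$. Put $\Delta=Q-\mathbb E[Q\mid Z,X']$. Then, for all $m\ge1$,*

$$(\xi,\Delta)^2\le\frac{2(\sqrt h+3\sqrt{m\delta})^2}{\Lambda_m}\,\|\Delta\|_2^2 .$$

*Proof.* Let $\mathcal E=\|\Delta\|_2^2$, which we may assume positive.

**The random walk.** Conditionally on $Z$, run the two-step Gibbs sampler. Set $X_0=X$ and $X_1=X'$. Draw $X_2$ from the law of $X$ given $Z$ and $X'=X_1$, then $X_3$ from the law of $X'$ given $Z$ and $X=X_2$, and so on. The triple $(Z,X_l,X_{l+1})$ has the law of $(Z,X,X')$ for even $l$, and that of $(Z,X',X)$ for odd $l$.

Let $\mathsf A:L^2(Z,X)\to L^2(Z,X')$ be conditional expectation, and let $\mathsf P=\mathsf A^*\mathsf A$, so that $0\preceq\mathsf P\preceq\mathrm{Id}$. Write $\mathbb E[Q\mid Z,X_l]=Q_l(Z,X_l)$. As functions, $Q_{2j}=\mathsf P^jQ$ and $Q_{2j+1}=\mathsf A\mathsf P^jQ$. Thus $\|Q_l\|_2^2=(Q,\mathsf P^lQ)$ and $\mathcal E=(Q,(\mathrm{Id}-\mathsf P)Q)$.

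Put $\varphi_l=Q-Q_{l+1}(Z,X_{l+1})$. For $x\in[0,1]$ we have $1-x^{l+1}\le(l+1)(1-x)$ and $x^l(1-x)\le1/(l+1)$. The spectral theorem gives

$$\|\varphi_l\|_2^2=(Q,(\mathrm{Id}-\mathsf P^{l+1})Q)\le(l+1)\mathcal E,\tag{5}$$

$$\|(Q_l-Q_{l+2})(Z,X_l)\|_2^2=(Q,\mathsf P^l(\mathrm{Id}-\mathsf P)^2Q)\le\frac{\mathcal E}{l+1}.\tag{6}$$

Inequality (5) is the Markov type inequality for Hilbert space [Ball, 1992].

**The correlation persists along the walk.** The vector $\zeta_l=(X_l-\rho X_{l+1})/s$ is standard Gaussian and independent of $X_{l+1}$. Let $c_l=(\varphi_l,\zeta_l)$, so that $c_0=(\Delta,\xi)$.

The variable $\varphi_l$ is orthogonal to $X_{l+1}$. Also, $(Z,X_{l+1},X_l)$ and $(Z,X_{l+1},X_{l+2})$ have the same law. With the Markov property, these facts give

$$s\,c_l=(Q,X_l)-(Q_{l+1}(Z,X_{l+1}),X_{l+2})=(Q,X_l-X_{l+2}).\tag{7}$$

Write $\mathbb E[X_{l+1}\mid Z,X_l]=\rho X_l+s\,v_l(Z,X_l)$. The function $v_l$ depends only on the parity of $l$. Lemma 1, applied to $(X_{l+1}-\rho X_l)/s$, gives

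$$\|v_l\|_2^2\le2I(X_{l+1};Z\mid X_l)\le2\delta.$$

By the Markov property, $(Q,X_{l+1})=\rho(Q,X_l)+s(Q_l,v_l)$. Subtract the same identity at $l+2$ and use (7):

$$c_{l+1}=\rho c_l+(Q_l-Q_{l+2},v_l).$$

By (6), $|c_{l+1}-\rho c_l|\le\sqrt{2\delta\mathcal E/(l+1)}$. Summing these errors gives

$$|c_l-\rho^lc_0|\le2\sqrt{2\delta\mathcal E\,l}.\tag{8}$$

**Each step costs entropy.** The chain rule and the Markov property give

$$
\begin{aligned}
I(\zeta_l;Q,Z,X_{l+1})&=I(X_l;Z\mid X_{l+1})+I(X_l;Q\mid Z,X_{l+1})\\
&\le\delta+H(Q\mid Z,X_{l+1})-H(Q\mid Z,X_l).
\end{aligned}
$$

The sum over $l<m$ is at most $m\delta+h$. Since $\varphi_l$ is a function of $(Q,Z,X_{l+1})$, Lemma 1 and (5) yield

$$\sum_{l<m}\frac{c_l^2}{(l+1)\mathcal E}\le2(h+m\delta).$$

By (8) and the triangle inequality in $\mathbb R^m$,

$$|c_0|\sqrt{\Lambda_m/\mathcal E}\le\sqrt{2(h+m\delta)}+2\sqrt{2m\delta}\le\sqrt2\,(\sqrt h+3\sqrt{m\delta}).\qquad∎$$

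The next lemma bounds what one round reveals about the sum of the workers' noises. The old state $W$ may depend on the local optima in any way.

**Lemma 3 (One round).** *Let $\theta=(\theta^1,\dots,\theta^N)$ and $W\in\{0,1\}^S$ be random. Let $x^i=\theta^i+\tau\xi^i$, where $\tau>0$ and the $\xi^i$ are independent standard Gaussian vectors, independent of $(\theta,W)$. Let $M^i\in\{0,1\}^{b_i}$ be a function of $(W,x^i)$, with $\frac1N\sum_ib_i\le b$. Let $W'\in\{0,1\}^S$ be a function of $(W,M^1,\dots,M^N)$. Define*

$$\kappa=\frac1N\Big\|\mathbb E\Big[\sum_i\xi^i\,\Big|\,\theta,W,W'\Big]\Big\|_2^2 .$$

*(a) We have $\kappa\le\min\{d,2b\}$.*

*(b) Suppose that the $\theta^i$ are independent with law $\mathcal N(0,\beta^2\mathrm{Id})$, and let $\rho^2=\beta^2/(\beta^2+\tau^2)$. Then, for all $m\ge1$,*

$$\kappa\le2\ln2\left[\frac SN+\frac{\big(\sqrt b+3\sqrt{2mS/N}\big)^2}{\Lambda_m}\right].$$

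*Proof.* (a) Jensen's inequality gives $\kappa\le d$. Given $(\theta,W)$, the pairs $(\xi^i,M^i)$ are independent. Conditioning on all the messages and using Lemma 1,

$$N\kappa\le\sum_i\|\mathbb E[\xi^i\mid\theta,W,M^i]\|_2^2\le2Nb\ln2.$$

(b) **Revealing the workers one at a time.** Set

$$\mathcal F_i=\sigma(\theta,W,W',x^{\le i}),\qquad Z_i=(W,W',x^{<i},\theta^{>i}),\qquad V_i=\mathbb E\Big[\sum_{j>i}\xi^j\,\Big|\,\mathcal F_i\Big].$$

Given $(\theta,W,x^{\le i})$, the vector $\xi^{>i}$ is standard Gaussian, and $W'$ is a function of $(W,M^{\le i},\theta^{>i},\xi^{>i})$. The law of $\xi^{>i}$ given $\mathcal F_i$ therefore depends only on $(W,W',M^{\le i},\theta^{>i})$.

Applied at $i$, this shows that $V_i$ is a function of $(Z_i,M^i)$. Applied at $i-1$, it shows that

$$a_i:=\mathbb E[\xi^i\mid\mathcal F_{i-1}]=\mathbb E[\xi^i\mid Z_i,\theta^i],$$

$$\Delta_i:=V_i-\mathbb E[V_i\mid\mathcal F_{i-1}]=V_i-\mathbb E[V_i\mid Z_i,\theta^i].$$

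The martingale $\mathbb E[\sum_j\xi^j\mid\mathcal F_i]$ has increments $\xi^i-a_i+\Delta_i$. Its second moment is $N\kappa$ at $i=0$ and $Nd$ at $i=N$. Since $(a_i,\Delta_i)=0$,

$$\|\xi^i-a_i+\Delta_i\|_2^2=d-\|a_i\|_2^2+2(\xi^i,\Delta_i)+\|\Delta_i\|_2^2 .$$

When we sum over $i$, the terms in $d$ cancel. With the convention $0/0=0$,

$$N\kappa=\sum_i\Big[\|a_i\|_2^2-2(\xi^i,\Delta_i)-\|\Delta_i\|_2^2\Big]\le\sum_i\left[\|a_i\|_2^2+\frac{(\xi^i,\Delta_i)^2}{\|\Delta_i\|_2^2}\right].\tag{9}$$

**The side information is small on average.** Let $O_i=(x^{\le i},\theta^{>i})$. We use three independence properties:

- $\xi^i$ is independent of $(W,\theta,x^{<i})$.
- $(x^i,\theta^i)$ is independent of $(x^{<i},\theta^{>i})$.
- $W'$ is independent of $\theta^i$ given $(W,O_i)$.

With the chain rule, they give

$$\delta_i':=I(x^i;Z_i\mid\theta^i)=I(x^i;W'\mid W,O_{i-1})=H(W'\mid W,O_{i-1})-H(W'\mid W,O_i),$$

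$$\delta_i'':=I(\theta^i;Z_i\mid x^i)=I(\theta^i;W\mid O_i)=H(W\mid O_i)-H(W\mid O_{i-1}).$$

Both sequences telescope, so each has sum at most $S\ln2$.

**Conclusion.** Lemma 1 gives $\|a_i\|_2^2\le2\delta_i'$. Apply Lemma 2 with

$$X=\frac{x^i}{\sqrt{\beta^2+\tau^2}},\quad X'=\frac{\theta^i}\beta,\quad Z=Z_i,\quad Q=V_i,\quad h=b_i\ln2,\quad\delta=\delta_i'+\delta_i''.$$

Substitute both bounds in (9). The claim follows from Minkowski's inequality for the average over $i$. ∎

### B.3 Lemmas for the upper bound

Fix $w$ with $|w|\le D$. Put $r=|w-w_*|\le2D$ and $\lambda=1+2Lr$. By Assumptions 2 and 3, the noise $g_t^i(w)-\nabla F_i(w)$ has $L^2$ norm at most $\lambda$ and $L^4$ norm at most $2\lambda$.

Let $u$ be uniform on the sphere, so that $\mathbb E\langle u,x\rangle^2=|x|^2/d$ and $\mathbb E\langle u,x\rangle^4\le3|x|^4/d^2$. Write $y^i=\bar y^i+z^i$, where $\bar y^i=q\sqrt d\,\langle u,\nabla F_i(w)\rangle$. Given $u$, the $z^i$ are centered and independent across workers and rounds. Moreover,

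$$\|z^i\|_2\le q\lambda+1,\qquad\|z^i\|_4\le4q\lambda,\qquad\frac1N\sum_i\|\bar y^i\|_2\le q(B+\lambda).\tag{10}$$

Let $\mathcal G$ be the $\sigma$-field generated by $u$ and the reference round.

**Lemma 4 (Decoding error).** *In both schemes, $\mathbb E\operatorname{Var}(Y_l-Y\mid\mathcal G)\le CN\lambda^34^{-l}$ for every $l$. Moreover, $\|Y_\ell-Y\|_2$ and $\|Y_{\rm ref}-[Y_{\rm ref}]_{J_\ell}\|_2$ are at most $\mathrm{poly}\cdot K^{-8}$.*

*Proof.* **Modular words.** For every integer $z$,

$$|z-[z]_J|\le2|z|\,\mathbf 1\{|z|\ge2^{J-1}\}.\tag{11}$$

Hence $|z-[z]_J|^2\le8|z|^32^{-J}$. Given $u$, the variable $z^A$ is a sum of $2|A|$ independent centered terms. Expanding its fourth power and using (10) gives $\|z^A\|_4\le Cq\lambda\sqrt{|A|}$. The groups are independent given $\mathcal G$, and $|A|\le2\Gamma$. Therefore

$$\mathbb E\operatorname{Var}(Y_l-Y\mid\mathcal G)\le8\cdot2^{-J_l}\sum_A\mathbb E|z^A|^3\le CN(q\lambda)^3\sqrt\Gamma\,2^{-J_l}.$$

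**Clipped words.** Let $a=2^{J_l-2}$ and $f(y)=y-\mathrm{clip}(y)$. This function is $1$-Lipschitz and vanishes on $[-a,a]$. Hence

$$|f(y^i)-f(\bar y^i)|^2\le|z^i|^2\,\frac{|\bar y^i|+|z^i|}{a}.$$

The workers are independent given $\mathcal G$, and here $\Gamma=1+B^2$. Cauchy–Schwarz and (10) give the same bound as in the modular case.

In both cases, $2^{J_l}\ge q^3\sqrt\Gamma\,4^l$ proves the first claim.

For the second claim, (11) gives $|z-[z]_J|\le4z^22^{-J}$, and we also have $|f(y)|\le y^2/a$. The $y^i$ have fourth moments at most $\mathrm{poly}$, and $2^{J_\ell}\ge K^8$. ∎

Let $\widehat g^\circ$ be the idealized gradient estimate of an epoch run at $w$. It uses exact arithmetic, the exact $Y_{\rm ref}$, and $Y$ in place of $Y_\ell$ in (4).

**Lemma 5 (One epoch).** *We have $\mathbb E\widehat g^\circ=\nabla F(w)$ and*

$$\mathbb E|\widehat g^\circ|^2\le\frac{1+C\varepsilon}{Nkq^2}+\mathrm{poly}\cdot r^2 .$$

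*Proof.* Consider one job. Put $R_l=Y_l-Y$ for $l<\ell$, and $R_{-1}=R_\ell=0$. The idealized result of the job is

$$\widehat Y^\circ=\frac1{|I_0|}\sum_{t\in I_0}Y(t)+\sum_{l=0}^\ell\frac1{|I_l|}\sum_{t\in I_l}\big(R_l(t)-R_{l-1}(t)\big).$$

Given $\mathcal G$, the sampling rounds are independent and identically distributed. The conditional means telescope, so $\mathbb E[\widehat Y^\circ\mid\mathcal G]=\sum_i\bar y^i$.

Center each average at its conditional mean. Since $|I_l|\ge qk2^{-l}$, the triangle inequality, (10) and Lemma 4 give

$$\Big\|\widehat Y^\circ-\sum_i\bar y^i\Big\|_2\le\sqrt{\frac N{qk}}\Big(q\lambda+1+C\lambda^{3/2}\sum_{l\ge0}2^{-l/2}\Big)\le(1+C\varepsilon)\lambda^{3/2}\sqrt{\frac{Nq}k}.$$

Because $k\le d$, the $q$ jobs of one direction use disjoint rounds. Given the basis, they are independent and unbiased. Different directions are orthogonal. Thus $\widehat g^\circ$ is unbiased, and

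$$\mathbb E|\widehat g^\circ-\nabla F(w)|^2\le\frac{qd}{N^2q^4d}\cdot(1+C\varepsilon)\lambda^3\frac{Nq}k=\frac{(1+C\varepsilon)\lambda^3}{Nkq^2}.$$

Finally, $|\nabla F(w)|\le Lr$. Since $r\le2D$ and $6Lr\le\varepsilon+9L^2r^2/\varepsilon$, we also have $\lambda^3\le1+\varepsilon+\mathrm{poly}\cdot r^2$. ∎

## C Proofs of Theorems

### C.1 Proof of Theorem 1

The budgets were checked in Appendix A.3.

Let $w^\circ_{n+1}$ be the exact projection of $w_n-\widehat g_n^\circ/(n+1)$. Projection is nonexpansive, and each stored number is rounded at most $K$ times. By Lemma 4 and $K\ge(P/\varepsilon)^C$, we get $\|w_{n+1}-w_{n+1}^\circ\|_2\le K^{-5}$. Both points lie within $2D$ of $w_*$.

Write $e_n=\mathbb E|w_n-w_*|^2$. Strong convexity and unbiasedness give

$$e_{n+1}\le\Big(1-\frac2{n+1}\Big)e_n+\frac{\mathbb E|\widehat g_n^\circ|^2}{(n+1)^2}+4DK^{-5}.$$

Multiply by $n(n+1)$, sum, and apply Lemma 5. For every $n\le T$,

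$$n(n+1)\,e_{n+1}\le n\,\frac{1+C\varepsilon}{Nkq^2}+\mathrm{poly}\cdot\sum_{j\le n}e_j+1.\tag{12}$$

Using $e_j\le4D^2$ in (12) gives $e_n\le\mathrm{poly}/n$. Substitute this back into (12), and use $T+1\ge K/((q+1)^2d)$:

$$e_{T+1}\le(1+C\varepsilon)\frac{d}{k}\cdot\frac1{NK}+\mathrm{poly}\cdot\frac{\ln K}{K^2}.$$

The last term is at most $\varepsilon/(NK)$. We conclude with (3) and $J_0+2\le\frac12\log_2\Gamma+3\log_2q+5$. ∎

### C.2 Proof of Theorem 2

We may assume that $\varepsilon\le1/10$.

**The instances.** Let $\tau^2=1/d$ and $\beta^2=\varepsilon\max\{B,1\}^2/d$. Take

$$g_t^i(w)=w-\theta^i-\tau\xi_t^i,$$

with independent standard Gaussian vectors $\xi_t^i$. Receiving $g_t^i$ is equivalent to receiving $\theta^i+\tau\xi_t^i$. Assumptions 2 and 3 hold, since $\mathbb E|\tau\xi_t^i|^4=1+2/d\le3$.

Write $\theta^i=\vartheta+h^i$ with $\sum_ih^i=0$. Then $w_*=\vartheta$ and $\nabla F_i(w_*)=-h^i$. We choose the prior as follows.

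- If $B\ge1$, the $\theta^i$ are independent with law $\mathcal N(0,\beta^2\mathrm{Id})$.
- If $B<1$, then $h=0$ and $\vartheta\sim\mathcal N(0,\beta^2\mathrm{Id}/N)$.

In both cases, $\vartheta$ is independent of $h$ and has law $\mathcal N(0,\beta^2\mathrm{Id}/N)$. Call its density $\pi$.

Let $\chi:\mathbb R^d\to[0,1]$ be $(2/D)$-Lipschitz, equal to $1$ on the ball of radius $D/2$, and zero outside the ball of radius $D$. Put

$$\psi=\chi(\vartheta)\,\mathbf 1\Big\{\frac1N\sum_i|h^i|^2\le B^2\Big\}.$$

Wherever $\psi\ne0$, the instance satisfies Assumptions 1–4. Two applications of Markov's inequality give $\mathbb E\psi^2\ge1-5\varepsilon$.

The worst-case risk of an algorithm is at least $\mathbb E[\psi^2|\widehat w-\vartheta|^2]$. We bound this for each fixed value of the seed, so the algorithm is now deterministic.

**Information gained in one round.** Let $\kappa_t$ be the quantity of Lemma 3 for $(W,W')=(W_{t-1},W_t)$. Put

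$$x=\max\{1,\ \log_2\Gamma-2\log_2(1/\varepsilon)-4\}.$$

We claim that

$$\kappa_t\le\kappa_*:=(1+C\varepsilon)\min\{d,\ 2b/x\}.\tag{13}$$

If $x=1$, this is Lemma 3(a). Otherwise $\varepsilon^2\Gamma>32$, so $B>1$ and Lemma 3(b) applies. Choose $m=\lfloor\varepsilon^2(\Gamma-1)\rfloor\ge\varepsilon^2\Gamma/4$. By (2),

$$\frac{mS}N\le\varepsilon^2b,\qquad m(1-\rho^2)\le\frac m{\varepsilon B^2}\le1 .$$

Since $\rho^{2l}\ge1-l(1-\rho^2)$, we get $m\ge\Lambda_m\ge\ln m-1\ge x\ln2$. Lemma 3(b) gives

$$\kappa_t\le2b\ln2\left[\frac{\varepsilon^2}m+\frac{(1+5\varepsilon)^2}{\Lambda_m}\right]\le(1+C\varepsilon)\frac{2b}x .$$

Together with $\kappa_t\le d$, this proves (13).

**Information gained in $K$ rounds.** The likelihood of $(W_1,\dots,W_K)$ is $p=\prod_t\mathbb P(W_t\mid W_{t-1},\theta)$. Each factor is the Gaussian measure of a fixed set, so it is smooth in $\theta$. The score with respect to $\vartheta$ is

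$$\nabla_\vartheta\ln p=\frac1\tau\sum_{t=1}^K\mathbb E\Big[\sum_i\xi_t^i\,\Big|\,\theta,W_{t-1},W_t\Big].$$

The summands are martingale differences. By (13), $\|\nabla_\vartheta\ln p\|_2^2\le dNK\kappa_*$.

**From information to risk.** We use the van Trees argument [Gill and Levit, 1995] with the weight $\psi^2$. For fixed $h$ and fixed states, integration by parts gives

$$\int\langle\widehat w-\vartheta,\nabla_\vartheta(\psi^2\pi p)\rangle\,\mathrm d\vartheta=d\int\psi^2\pi p\,\mathrm d\vartheta .$$

Sum over the states, average over $h$, and apply Cauchy–Schwarz. Since $\|\nabla\ln\pi\|_2=\sqrt{Nd}/\beta$, we obtain

$$(1-5\varepsilon)\,d\le\|\psi\,(\widehat w-\vartheta)\|_2\left(\sqrt{dNK\kappa_*}+\frac{\sqrt{Nd}}\beta+\frac4D\right).$$

Because $\beta^2\ge\varepsilon/d$ and $D\ge1$, the last two terms add up to at most $5d\sqrt{N/\varepsilon}$. The hypothesis on $K$ gives $K\kappa_*\ge d/\varepsilon^3$, so this is at most $5\varepsilon\sqrt{dNK\kappa_*}$. Therefore

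$$\mathbb E[\psi^2|\widehat w-\vartheta|^2]\ge\Big(\frac{1-5\varepsilon}{1+5\varepsilon}\Big)^2\frac d{NK\kappa_*}\ge\frac{1-C\varepsilon}{NK}\max\Big\{1,\frac{dx}{2b}\Big\}.$$

Averaging over the seed and undoing the normalization completes the proof. ∎
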